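# Continuum Limits and Fundamental Diagrams for Disordered Dynamical Transportation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the large-scale behavior of monotone dynamical transportation networks, such as the non-FIFO Cell Transmission Model, whose layout, cell parameters and signals form an arbitrary stationary ergodic random field in space and time. The dimension is arbitrary. Storage is bounded, and interactions are Lipschitz and of finite range.

First, we prove that every such network has a deterministic continuum limit when its initial state is *prepared*, that is, locally close to stationary regimes. An empty network that is fed and drained by saturating ramps in macroscopic zones is one example. The limit is the unique entropy solution of a conservation law whose unknown is a regime rather than a number. No connectivity, mixing rate or formula for the regimes is required. Preparation cannot be dropped: we construct a two-dimensional monotone network in which a deterministic two-valued initial state has no limit.

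Then, we consider irreducible networks. We show that they include all strongly connected proportional non-FIFO networks with recurring green times and independent Markov interruptions, however rare. Irreducible networks have a macroscopic fundamental diagram: from every initial state, and under ramp flows of vanishing mean intensity, the flow in most large windows is close to a fixed function of the density there. Their continuum limit from prepared states is the scalar Lighthill–Whitham–Richards equation with this diagram as its flux.

## 1 Introduction

Large road networks are usually managed through aggregate models. One is the macroscopic fundamental diagram, a relation between the mean density and the mean flow of a neighborhood that is supposed not to depend on the demand pattern [3]. Another is a two-dimensional conservation law of Lighthill–Whitham–Richards (LWR) type [7]. It is natural to ask whether these follow from a cell-level description such as the Cell Transmission Model (CTM) [2], possibly with random parameters [21]. The classical derivations treat a single signalized road [4, 5, 6]. A city, by contrast, is two-dimensional and irregular.

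Lovisari, Como, Rantzer and Savla [1] singled out the class of *monotone* dynamical transportation networks, which contains the non-FIFO CTM. They proved that the dynamics preserve order and do not expand $\ell_1$ distances, and they derived global stability from the connectivity of a dual graph. They also observed that entropy solutions of scalar conservation laws have the same two properties [8]. This paper turns that analogy into a limit theorem under arbitrary stationary disorder.

The difficulty is that almost nothing is known about the steady states of an infinite disordered network. They have no formula, there may be several with the same mean density, and it is not clear that every density occurs. Moreover, a translate of a trajectory is no longer a trajectory, so the usual compactness argument is unavailable. We therefore do not construct steady states in advance. We take weak limits of the joint law of the environment and the trajectory around each macroscopic point. We then compare two such laws by sampling them *independently given the same environment*. Comparing a limit with itself shows that the local state is a function of the environment. This produces the steady states and the convergence together.

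The closest earlier results are the following.

- Rezakhanlou [11] proved hydrodynamic limits in any dimension for translation-invariant attractive particle systems with product invariant measures. Bahadoran, Guiol, Ravishankar and Saada [12] allowed ergodic disorder and unknown invariant measures, in dimension one.
- Dalibard [13] homogenized scalar conservation laws with general *periodic* flux and prepared data. Her limit retains the microscopic variable, and Theorem 1 is a counterpart of her result for random networks.
- Ambrosio, Frid and Silva [14] treated stationary coefficients for equations whose special structure makes the steady states explicit. Gladbach and Kopfer [15] homogenized dynamical optimal transport on random graphs, a variational problem.

To our knowledge, no earlier result covers general nonlinear monotone conservative dynamics with ergodic disorder in dimension two or more. For Hamilton–Jacobi equations, stationarity and ergodicity alone do not suffice for homogenization [16, 17].

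Several tools are borrowed. They are the discrete entropy inequality of Crandall and Majda [9], the doubling of variables for measure-valued solutions [8, 10] and its one-sided version at boundaries [19], Liggett's ordering argument [18], and the use of widely separated scales in counterexamples [16].

The paper makes three contributions. Theorem 1 gives the continuum limit of every random monotone network from prepared states. Theorem 2 shows that preparation is needed. Theorem 3 and Proposition 1 give the fundamental diagram and the scalar LWR limit for irreducible networks, including the CTM with interruptions. These are existence results: we do not compute the diagram or the set of densities at which regimes exist. FIFO junctions are not monotone and are not covered.

Section 2 describes the model, Section 3 treats the continuum limit, and Section 4 treats fundamental diagrams. Section 5 concludes. Two longer proofs are in the Appendix.

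### 1.1 Notation

Fix integers $n,m\ge1$. The set of cells is $\mathcal E=\mathbb Z^n\times\{1,\dots,m\}$. Cell $i$ has position $z_i\in\mathbb Z^n$, and $i+z$ is its translate by $z$. For $x\in\mathbb R^{\mathcal E}$, the block $x_z\in\mathbb R^m$ collects the entries at position $z$, and $\|x_z\|$ is its $\ell_1$ norm. The order and the operations $\vee$, $\wedge$, $(\cdot)^+$ and $\lfloor\cdot\rfloor$ act entrywise.

## 2 Random dynamical transportation networks

The *environment* is a standard probability space $(\Omega,\mathbb P)$ with a jointly measurable, measure-preserving, ergodic action $(T_{s,z})$ of $\mathbb R\times\mathbb Z^n$. Periodic, quasi-periodic and independent data are special cases.

**Definition 1.** A *random monotone network* consists of measurable jam densities $B_i(\omega)\in[0,\hat B]$ and flows $f_{ij}(\rho,t,\omega)\ge0$, defined for $\rho\in[0,\hat B]^{\mathcal E}$, with the following properties.

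- **(A1)** $B_i(T_{s,z}\omega)=B_{i+z}(\omega)$ and $f_{ij}(\rho_{\cdot+z},t,T_{s,z}\omega)=f_{i+z,j+z}(\rho,t+s,\omega)$.
- **(A2)** For some constant $r$, $f_{ij}$ vanishes if $|z_i-z_j|>r$. It depends on $\rho$ only through the numbers $\rho_k\wedge B_k$ with $|z_k-z_i|\le r$, and it is Lipschitz in them, uniformly in $i,j,t,\omega$.
- **(A3)** $f_{ij}=0$ if $\rho_i=0$ or $\rho_j\ge B_j$.
- **(A4)** For every $k\ne i$, the inflow $f^{\rm in}_i=\sum_jf_{ji}$ is nondecreasing in $\rho_k$, and the outflow $f^{\rm out}_i=\sum_jf_{ij}$ is nonincreasing in $\rho_k$.

Condition (A4) is the monotonicity condition of [1]. Cells with $B_i=0$ are absent, so the layout may be random. The dynamics are

$$\dot\rho_i=g_i(\rho,t,\omega):=f_i^{\rm in}-f_i^{\rm out}.\tag{1}$$

Picard iteration in the supremum norm gives a unique absolutely continuous solution from each initial state in $\mathcal S(\omega)=\prod_i[0,B_i]$, and it remains in $\mathcal S(\omega)$. The empty state $0$ and the jammed state $B$ are solutions.

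**Example 1 (non-FIFO CTM).** Let each present cell have a strictly increasing demand function $d_i$ with $d_i(0)=0$. Let it have a nonincreasing supply function $s_i$ that vanishes only at $B_i$ and is strictly decreasing near $B_i$. All these functions are $L$-Lipschitz. Let $R$ be a stochastic turning matrix on the present cells, with finite range and zero diagonal. Let $\alpha_i(t)\in[0,1]$ describe signals, speed limits or incidents. All data are stationary, and only $\alpha$ depends on time. Put

$$\hat d_j=\sum_k\alpha_kR_{kj}d_k(\rho_k),\qquad \kappa_j=\min\{1,s_j(\rho_j)/\hat d_j\},\qquad f_{ij}=\kappa_j\alpha_iR_{ij}d_i(\rho_i),$$

with $\kappa_j=1$ when $\hat d_j=0$. This is the proportional rule of [1, Example 3]. Since $f_j^{\rm in}=\min\{\hat d_j,s_j\}$ and each $\kappa_j$ is nonincreasing in $\rho$, it satisfies (A4). The other conditions are immediate.

**Lemma 1.** *Let $x,y$ be Lipschitz paths in $\mathcal S(\omega)$ with $\dot x_i\le g_i(x)$ and $\dot y_i\ge g_i(y)$. Then, for almost every $t$,*

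$$\frac{d}{dt}(x_i-y_i)^+\le g_i(x\vee y)-g_i(y).\tag{2}$$

*For two solutions of (1) and $0<\varepsilon\le1$, the sum $\sum_ie^{-\varepsilon|z_i|}(x_i-y_i)^+$ grows by at most a factor $e^{C\varepsilon t}$ in time $t$, where $C$ is a constant. In particular, order is preserved.*

*Proof.* If $x_i>y_i$, then (A4) gives $g_i(x)\le g_i(x\vee y)$. If $x_i\le y_i$, it gives $g_i(y)\le g_i(x\vee y)$. This proves (2). For summable weights $\varphi_i$,

$$\sum_i\varphi_ig_i=\sum_{i,j}f_{ij}\,(\varphi_j-\varphi_i).\tag{3}$$

Take $\varphi_i=e^{-\varepsilon|z_i|}$, and apply (2), (A2) and Gronwall's inequality. ∎

### 2.1 Stationary laws and regimes

Let $X$ be the compact metrizable space of paths $x:\mathbb R\to[0,\hat B]^{\mathcal E}$ with $\Lambda$-Lipschitz entries, under locally uniform convergence. The constant $\Lambda$ is large enough for all the paths considered below. The shift $\Theta_{s,z}$ sends $(\omega,x)$ to $(T_{s,z}\omega,\,x_{\cdot+z}(\cdot+s))$.

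Let $\mathcal M$ be the set of probability measures on $\Omega\times X$ with first marginal $\mathbb P$. We write $\mu_\omega$ for the conditional law of $x$ given $\omega$. A *test function* is a bounded measurable function of $(\omega,x)$ that is continuous in $x$. The topology generated by test functions makes $\mathcal M$ compact and metrizable [20].

**Definition 2.** A *stationary law* is a shift-invariant $\nu\in\mathcal M$ under which $x$ almost surely lies in $\mathcal S(\omega)$ and solves (1) on all of $\mathbb R$. A *regime* is a stationary law under which $x=\pi(\omega)$ is a function of the environment. We identify it with $\pi$. The sets of stationary laws and of regimes are denoted by $\mathcal I$ and $\Pi$.

Regimes play the role of the equilibria and periodic solutions of [1]. Both $0$ and $B$ are regimes. In Example 1 with $\alpha\equiv1$ and doubly stochastic $R$, so is $\pi_i=d_i^{-1}(q)$ for every $q\ge0$ below all cell capacities.

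Among shift-invariant laws, those in $\mathcal I$ are characterized by the vanishing of the integrals of the test functions

$$\Big|x_i(t_2)-x_i(t_1)-\int_{t_1}^{t_2}g_i(x(s),s,\omega)\,ds\Big|+(x_i(t_1)-B_i)^+,\qquad t_1,t_2\in\mathbb Q.\tag{4}$$

Hence $\mathcal I$ is compact and convex.

An *observable* is a bounded measurable function $\psi(\rho,\omega)$ that is Lipschitz in a fixed finite set of entries of $\rho$, uniformly in $\omega$, and does not depend on the others. Its value at $(s,z)$ along a path $x$ is $\psi(x_{\cdot+z}(s),T_{s,z}\omega)$. Examples are the density $\|\rho_0\|$, the total outflow of the block at the origin, and the vector flux

$$J(\rho,\omega)=\sum_{i:\,z_i=0}\ \sum_jf_{ij}(\rho,0,\omega)\,z_j\in\mathbb R^n .$$

Given $\mu,\nu\in\mathcal M$, draw $\omega$ from $\mathbb P$. Then draw $x$ from $\mu_\omega$ and $x'$ from $\nu_\omega$ independently. We call this the *conditional product* of $\mu$ and $\nu$. Under it, define

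$$D(\mu,\nu)=\mathbb E\|(x_0(0)-x_0'(0))^+\|,\qquad Q(\mu,\nu)=\mathbb E\big[J(x(0)\vee x'(0),\omega)-J(x'(0),\omega)\big],$$

and $\Delta(\mu,\nu)=D(\mu,\nu)+D(\nu,\mu)$. Note that $D(\nu,\nu)$ need not vanish.

**Lemma 2.**

1. *$D$ and $Q$ are bounded, and are affine and continuous in each argument separately. $D$ satisfies the triangle inequality.*
2. *There is a constant $c$ such that $|Q|\le cD$ on $\mathcal I\times\mathcal I$.*
3. *A law $\nu\in\mathcal I$ is a regime if and only if $D(\nu,\nu)=0$. Moreover, $(\Pi,\Delta)$ is a separable metric space.*

*Proof.* With one argument fixed, $D$ and $Q$ are integrals of test functions. Three conditionally independent samples give the triangle inequality. The conditional product of two invariant laws is invariant, so (A2) gives (2) of the lemma.

If $D(\nu,\nu)=0$, invariance and symmetry give $x=x'$ almost surely. Two independent samples coincide almost surely only if their law is a point mass, so $\nu$ is a regime. The converse is clear. Finally, $\pi\mapsto\pi_0(0)$ embeds $\Pi$ isometrically in $L^1(\Omega;\mathbb R^m)$. ∎

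## 3 The continuum limit

Let $\varepsilon$ be the ratio of the block size to the size of the city. Let $O^+,O^-\subset\mathbb R^n$ be open sets, possibly empty, with disjoint closures and locally Lipschitz boundaries. They are the origin and destination zones. Let $O$ be the complement of their closures. We add on- and off-ramps in the zones:

$$\dot\rho_i^\varepsilon=g_i(\rho^\varepsilon,t,\omega)+h_i,\qquad h_i=\begin{cases}\gamma_\varepsilon(B_i-\rho_i^\varepsilon)&\text{if }\varepsilon z_i\in O^+,\\-\gamma_\varepsilon\rho^\varepsilon_i&\text{if }\varepsilon z_i\in O^-,\\0&\text{otherwise.}\end{cases}\tag{5}$$

We assume $0<\gamma_\varepsilon\le1$ and $\gamma_\varepsilon/\varepsilon\to\infty$. The initial state $\rho^\varepsilon(0)\in\mathcal S(\omega)$ is a measurable function of $\omega$, and $\rho^\varepsilon(t)=\rho^\varepsilon(0)$ for $t<0$.

For a macroscopic point $p=(t,y)$, let $\mu_p^\varepsilon\in\mathcal M$ be the law of $\Theta_{t/\varepsilon,\lfloor y/\varepsilon\rfloor}(\omega,\rho^\varepsilon)$. For a regime $\pi$,

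$$\Delta(\mu^\varepsilon_{t,y},\pi)=\mathbb E\big\|\rho^\varepsilon_z(t/\varepsilon)-\pi_z(t/\varepsilon)\big\|,\qquad z=\lfloor y/\varepsilon\rfloor .$$

Thus $\Delta$ measures closeness cell by cell, in the same realization of the network.

The initial states are *prepared*, with measurable datum $U_0:\mathbb R^n\to\Pi$, if $\Delta(\mu_{0,y}^\varepsilon,U_0(y))\to0$ in $L^1_{\rm loc}(\mathbb R^n)$. Every datum has prepared states. Indeed, approximate $U_0$ in $L^1_{\rm loc}$ by maps $U_0^\varepsilon$ that are constant on the cubes $\varepsilon(z+[0,1)^n)$, and let block $z$ start in the regime $U_0^\varepsilon(\varepsilon z)$. The empty network is prepared. So is a network that is jammed on a set with null boundary and empty elsewhere. These two cases require no knowledge of $\Pi$.

**Definition 3.** Let $\mathcal C$ be $\Pi$ or $\mathcal I$. A measurable map $\nu:(0,\infty)\times\mathbb R^n\to\mathcal C$ is a *$\mathcal C$-solution* with datum $U_0$ if it equals $B$ almost everywhere over $O^+$, equals $0$ almost everywhere over $O^-$, and satisfies the following inequalities for all $\sigma\in\mathcal C$ and $0\le\varphi\in C_c^\infty([0,\infty)\times\mathbb R^n)$. If the spatial support of $\varphi$ avoids $\overline{O^+}$, then

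$$\iint\big[D(\nu_p,\sigma)\,\partial_t\varphi+Q(\nu_p,\sigma)\cdot\nabla\varphi\big]\,dp+\int D(U_0,\sigma)\,\varphi(0,y)\,dy\ge0.\tag{6}$$

If it avoids $\overline{O^-}$, then

$$\iint\big[D(\sigma,\nu_p)\,\partial_t\varphi+Q(\sigma,\nu_p)\cdot\nabla\varphi\big]\,dp+\int D(\sigma,U_0)\,\varphi(0,y)\,dy\ge0.\tag{7}$$

An *entropy solution* is a $\Pi$-solution.

The following comparison principle is proved in Appendix A.1.

**Lemma 3.** *Let $\nu,\nu'$ be $\mathcal C$-solutions with data $U_0,U_0'$. For every $a>0$ and almost every $t>0$,*

$$\int_{|y|\le a}D(\nu_{t,y},\nu'_{t,y})\,dy\le\int_{|y|\le a+ct}D(U_0(y),U_0'(y))\,dy.\tag{8}$$

We can now state the main result.

**Theorem 1.** *In every random monotone network, each measurable datum $U_0:\mathbb R^n\to\Pi$ has a unique entropy solution $U$. If the initial states of (5) are prepared with datum $U_0$, then, for every compact $G\subset[0,\infty)\times\mathbb R^n$,*

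$$\lim_{\varepsilon\to0}\int_G\mathbb E\Big\|\rho^\varepsilon_{\lfloor y/\varepsilon\rfloor}(t/\varepsilon)-U(t,y)_{\lfloor y/\varepsilon\rfloor}(t/\varepsilon)\Big\|\,dt\,dy=0 .\tag{9}$$

*Proof.* Uniqueness follows from Lemma 3. Take prepared states and any sequence $\varepsilon\to0$. By compactness of Young measures with values in a compact metric space [20], there are a subsequence and a measurable map $p\mapsto\nu_p\in\mathcal M$ such that

$$\int\langle\mu_p^\varepsilon,H(p,\cdot)\rangle\,dp\longrightarrow\int\langle\nu_p,H(p,\cdot)\rangle\,dp.\tag{10}$$

This holds for every bounded measurable $H(p,\omega,x)$ that is continuous in $x$ and vanishes for $p$ outside a compact set.

*Step 1: the ramps.* Let $\varphi\ge0$ be smooth, with compact support avoiding $\overline{O^-}$. Multiply (5) by $\varepsilon^n\varphi(\varepsilon t,\varepsilon z_i)$, sum over $i$ and integrate in time. The term with $\dot\rho^\varepsilon$ is $O(1)$ by integration by parts. The term with $g$ is $O(1)$ by (3). Therefore

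$$\varepsilon^{n+1}\int_0^\infty\sum_i\varphi(\varepsilon t,\varepsilon z_i)\,|h_i|\,dt=O(\varepsilon).$$

The same holds for supports avoiding $\overline{O^+}$, and hence for all compact supports. Dividing by $\gamma_\varepsilon$ shows that $D(B,\nu_p)=0$ over $O^+$ and $D(\nu_p,0)=0$ over $O^-$, almost everywhere.

*Step 2: the limit laws are stationary.* The image of $\mu^\varepsilon_{t,y}$ under $\Theta_{s,z}$ is $\mu^\varepsilon_{t+\varepsilon s,y+\varepsilon z}$. By (10), for each $(s,z)$ and almost every $p$, the law $\nu_p$ is $\Theta_{s,z}$-invariant. By Fubini's theorem, for almost every $p$ the shifts preserving $\nu_p$ form a subgroup of full measure. Such a subgroup is the whole group.

By Step 1, the $\mu_p^\varepsilon$-integral of each function (4) tends to zero in $L^1_{\rm loc}(dp)$. Thus $\nu_p\in\mathcal I$ almost everywhere. It follows that $\nu=B$ over $O^+$ and $\nu=0$ over $O^-$.

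*Step 3: the entropy inequalities.* Fix $\sigma\in\mathcal I$, and draw $x'$ from $\sigma_\omega$. Let $\varphi$ be admissible in (6). On its support $h_i\le0$, so (2) applies to $(\rho^\varepsilon,x')$. Multiply (2) by $\varepsilon^n\varphi(\varepsilon t,\varepsilon z_i)$, sum, integrate in time and take expectations. By (3) and Taylor's formula, uniformly in the state $\xi$,

$$\sum_i\varphi(\varepsilon t,\varepsilon z_i)\,g_i(\xi,t,\omega)=\varepsilon\sum_zJ(\xi_{\cdot+z},T_{t,z}\omega)\cdot\nabla\varphi(\varepsilon t,\varepsilon z)+O(\varepsilon^{2-n}).$$

Since $\sigma$ is invariant, the triple $(\omega,\rho^\varepsilon,x')$ shifted to the point $p$ is distributed as the conditional product of $\mu_p^\varepsilon$ and $\sigma$. Consequently

$$\iint\big[D(\mu_p^\varepsilon,\sigma)\,\partial_t\varphi+Q(\mu_p^\varepsilon,\sigma)\cdot\nabla\varphi\big]dp+\int D(\mu^\varepsilon_{0,y},\sigma)\,\varphi(0,y)\,dy\ge-O(\varepsilon).$$

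The first integral converges by (10). In the second, use $D(\mu_{0,y}^\varepsilon,\sigma)\le D(\mu_{0,y}^\varepsilon,U_0(y))+D(U_0(y),\sigma)$ and preparation. This gives (6). Applying (2) to $(x',\rho^\varepsilon)$ gives (7). Hence $\nu$ is an $\mathcal I$-solution.

*Step 4: the limit laws are regimes.* Apply Lemma 3 with $\nu'=\nu$. The right-hand side of (8) vanishes because $U_0$ takes values in $\Pi$. So $D(\nu_p,\nu_p)=0$ almost everywhere, and $\nu_p\in\Pi$ by Lemma 2. Therefore $U:=\nu$ is the entropy solution, and it does not depend on the subsequence.

Finally, use (10) with $H=\mathbf 1_G(p)\,\|x_0(0)-U(p)_0(0,\omega)\|$. This function is jointly measurable, because $U(p)_0(0,\omega)$ is the mean of $x_0(0)$ under $(\nu_p)_\omega$. The limit is $\int_G\Delta(U(p),U(p))\,dp=0$, which is (9). ∎

**Remark 1.** Approximate $U$ by step functions and apply the mean ergodic theorem. Then (9) implies that the rescaled values of any observable $\psi$ converge weakly, in probability, to the deterministic function $p\mapsto\mathbb E\,\psi(U(p)(0),\omega)$.

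One might expect an unprepared state to relax quickly, so that preparation would be unnecessary. Under stationary disorder this is false. The proof of the next result is in Appendix A.2.

**Theorem 2.** *There is a time-invariant random monotone network with $n=2$, $m=1$ and $B\equiv3$ that has the following property. Let $\rho$ solve (1), with $\rho_z(0)=3/2$ if the first coordinate of $z$ is negative and $\rho_z(0)=1/2$ otherwise. Then $\mathbb E\,\rho_{\lfloor y/\varepsilon\rfloor}(t/\varepsilon)$ has no limit in the sense of distributions as $\varepsilon\to0$.*

## 4 Macroscopic fundamental diagrams

The unknown in Theorem 1 cannot always be reduced to a density, even for a strongly connected periodic CTM.

**Example 2.** In Example 1, take $n=1$ and $\alpha\equiv1$. Each block has an eastbound cell $e_z$, a westbound cell $w_z$ and two connectors. Cell $e_z$ directs half of its demand to $e_{z+1}$ and half to a connector that feeds $w_z$. Cell $w_z$ directs half of its demand to $w_{z-1}$ and half to a connector that feeds $e_z$. Let $d_i(\rho)=\rho$ and $s_i(\rho)=B_i-\rho$, with $B_i=20$ on the lanes and $B_i=2$ on the connectors.

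Give the connectors density $1$, and give the two lanes any constant densities $a,b\in[2,12]$. Each connector then carries flow $1$, and the lanes' supplies are not binding, so this is an equilibrium. Its density is $a+b+2$ and its flux is $(a-b)/2$. The flux is not a function of the density.

In this example the saturated connectors disconnect the dual graph of [1]. The following property excludes such behavior.

**Definition 4.** A random monotone network is *irreducible* if, under the conditional product of any two stationary laws, almost surely either $x\le x'$ in all cells at all times or $x\ge x'$ in all cells at all times.

For an observable $\psi$ and an integer $\ell\ge1$, let $\psi_\ell(\omega,x)$ be the average of $\psi$ over the window $[0,\ell]\times\{0,\dots,\ell-1\}^n$. Let $k_\ell$ be the average density in that window, and put $\bar B=\mathbb E\|B_0\|$.

Call a sequence of random paths $\rho^N(\omega)\in X$ with values in $\mathcal S(\omega)$ *weakly forced* if

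$$N^{-n-1}\,\mathbb E\int_0^N\sum_{i:\,z_i\in[0,N)^n}|\dot\rho_i^N-g_i(\rho^N,t,\omega)|\,dt\to0 .$$

This allows any initial state, even one chosen with knowledge of $\omega$. It also allows bounded ramp flows of vanishing mean intensity, and finite networks with arbitrary bounded flows at their perimeter. Let $\bar\mu^N$ be the law of $\Theta_{t,z}(\omega,\rho^N)$, with $(t,z)$ uniform in $[0,N]\times\{0,\dots,N-1\}^n$.

**Theorem 3.** *Let the network be irreducible.*

1. *The regimes form an increasing family $(\pi^k)_{k\in K}$ indexed by their mean density. The set $K\subset[0,\bar B]$ is closed and contains $0$ and $\bar B$. Every stationary law is a mixture of regimes.*
2. *For an observable $\psi$, put $\Psi(k)=\mathbb E\,\psi(\pi^k(0),\omega)$ on $K$. Extend $\Psi$ affinely across the gaps of $K$, and by a constant beyond $\bar B$. Then $\Psi$ is Lipschitz, and every weakly forced sequence satisfies*
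$$\lim_{\ell\to\infty}\limsup_{N\to\infty}\big\langle\bar\mu^N,\,|\psi_\ell-\Psi(k_\ell)|\big\rangle=0.\tag{11}$$
3. *Let $\Phi$ be the function $\Psi$ associated with $\psi=J$, and let $u_0:\mathbb R^n\to K$ be measurable. The limit in Theorem 1 with datum $\pi^{u_0}$ is $U=\pi^u$, where $u$ is a $K$-valued entropy solution, in Kruzhkov's sense, of*
$$\partial_tu+\operatorname{div}\Phi(u)=0\quad\text{in }(0,\infty)\times O,\qquad u(0,\cdot)=u_0.\tag{12}$$
*If there are no ramps, $u$ is the unique Kruzhkov solution of the Cauchy problem.*

Equation (11) is the macroscopic fundamental diagram. Measurements in most large windows lie close to one curve, which does not depend on the initial state or the demand pattern.

*Proof.* (1) For two regimes, the event $\{\pi\le\pi'\}$ is invariant. By ergodicity and irreducibility, one of the two orderings holds almost surely. Hence $\Delta(\pi,\pi')$ is the difference of the mean densities. If $k_j\in K$ tend to $k$, any limit point $\nu\in\mathcal I$ of $\pi^{k_j}$ satisfies $\Delta(\nu,\pi^{k_j})=|k-k_j|$. The triangle inequality gives $D(\nu,\nu)=0$, so $k\in K$.

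Let $\nu$ be an extreme point of $\mathcal I$. Conditioning $\nu$ on an invariant event of positive probability preserves the marginal $\mathbb P$, since $\mathbb P$ is ergodic. So $\nu$ is ergodic. Under the conditional product of $\nu$ with itself, $x$ and $x'$ are therefore ordered and have the same space-time average density. The space-time average of $\|x_z(s)-x_z'(s)\|$ is then zero, and the ergodic theorem gives $D(\nu,\nu)=0$. Thus extreme points are regimes, and Choquet's theorem gives the last assertion.

(2) The identity $\Delta(\pi^k,\pi^{k'})=|k-k'|$ and stationarity show that $\Psi$ is Lipschitz. They also show that the functions

$$e_\ell(k)=\big\langle\pi^k,\,|\psi_\ell-\Psi(k_\ell)|\big\rangle$$

are Lipschitz on $K$, uniformly in $\ell$. By the ergodic theorem $e_\ell\to0$ pointwise, hence uniformly.

Every limit point of $\bar\mu^N$ is shift-invariant, by averaging, and annihilates (4), by weak forcing. It therefore belongs to $\mathcal I$ and is a mixture of regimes. The upper limit in (11) is at most $\max_Ke_\ell$.

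(3) For $k,k'\in K$,

$$D(\pi^k,\pi^{k'})=(k-k')^+,\qquad Q(\pi^k,\pi^{k'})=\Phi(k\vee k')-\Phi(k').$$

Writing $U=\pi^u$, inequalities (6) and (7) become the two one-sided Kruzhkov inequalities for every constant $k'\in K$.

Let $k'=(1-\theta)k_1+\theta k_2$ lie in a gap $(k_1,k_2)$ of $K$. Since $u$ and $u_0$ avoid the gap and $\Phi$ is affine on it, each inequality for $k'$ is the same convex combination of those for $k_1$ and $k_2$. The constants $0$ and $\bar B$ give the weak form of (12), which also settles all constants outside $[0,\bar B]$. Uniqueness without ramps is Kruzhkov's theorem for Lipschitz fluxes [8]. ∎

It remains to verify irreducibility for a traffic model. The CTM is degenerate, since a perturbation may cross a junction in only one direction. We show that arbitrarily rare interruptions overcome this.

**Proposition 1.** *In Example 1, let $\alpha_i=\bar\alpha_i\xi_i$ with $\bar\alpha_i\in[0,1]$. Assume that, almost surely:*

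- *(a) the graph $\{(i,j):R_{ij}>0\}$ on the present cells is strongly connected;*
- *(b) for each cell there are $P_i,c_i>0$, possibly random, such that $\int_t^{t+P_i}\bar\alpha_i\ge c_i$ for all $t$;*
- *(c) given all other data, the $\xi_i$ are independent stationary Markov chains on $\{0,1\}$, each with both transition rates positive.*

*Then the network is irreducible.*

Condition (b) allows $\bar\alpha\equiv1$, as well as fixed-time signals with random cycle lengths and offsets. In (c), the state $0$ blocks the exit of the cell.

*Proof.* Let $x,x'$ be drawn from the conditional product of two stationary laws.

*Step 1: $x\vee x'$ and $x\wedge x'$ are solutions.* By (2), the defect $g_i(x\vee x')-\frac d{dt}(x\vee x')_i$ is nonnegative. Sum it over one block, integrate over a unit of time and take expectations. The derivative contributes zero by stationarity in time. Expected inflow equals expected outflow by stationarity in space. So the defect vanishes. The argument for $x\wedge x'$ is symmetric.

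*Step 2: signs are frozen.* The vector $v=x-x\wedge x'$ is a difference of ordered solutions. By (A2) and (A4), $\dot v_i\ge-Cv_i$. Hence $\mathbf 1\{v_i(t)>0\}$ is nondecreasing in $t$. Its expectation is constant, so it is almost surely constant. Thus the sets $A=\{i:x_i>x'_i\}$ and $A'=\{i:x_i<x_i'\}$ do not depend on time.

*Step 3: constraints along a path.* Suppose that both sets are nonempty. Take a shortest directed path $i_0,\dots,i_q$ from $A$ to $A'$. Then $i_1\notin A$ and $i_{q-1}\notin A'$.

If two ordered solutions coincide in a cell at all times, their net inflows there agree almost everywhere. By (A4), their inflows and their outflows then agree separately. Apply this to $x\wedge x'\le x$ in cell $i_1$. When $\alpha_{i_0}>0$, the demand $\hat d_{i_1}$ is strictly larger for $x$, yet $\min\{\hat d_{i_1},s_{i_1}\}$ is the same. Therefore, for almost every $t$,

$$\alpha_{i_0}>0\ \Longrightarrow\ \hat d_{i_1}(x)>s_{i_1}(x_{i_1}).\tag{13}$$

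Applying the same observation to $x\le x\vee x'$ in cell $i_{q-1}$ gives, for almost every $t$,

$$f^{\rm out}_{i_{q-1}}(x\vee x')=f^{\rm out}_{i_{q-1}}(x).\tag{14}$$

*Step 4: a long interruption.* By (c), there are arbitrarily long time intervals on which $\xi=1$ in $i_0,\dots,i_{q-1}$ and $\xi=0$ in $i_q$. Almost surely this holds for all finite paths simultaneously, so it does not matter that our path depends on $x$ and $x'$. Work on such an interval. The constants and delays below depend on $\omega$ and on the path, but not on the interval.

We claim that, after a bounded delay, there are $\eta_l>0$ with

$$f^{\rm in}_{i_l}(x)\ge\bar\alpha_{i_{l-1}}\min\{s_{i_l}(x_{i_l}),\eta_l\},\qquad l=1,\dots,q.\tag{15}$$

For $l=1$ this follows from (13), with any $\eta_1$. If it holds for some $l<q$, then

$$\dot x_{i_l}\ge\bar\alpha_{i_{l-1}}\min\{s_{i_l}(0),\eta_l\}-2Lx_{i_l}.$$

By (b), after a further delay $P_{i_{l-1}}$, the density $x_{i_l}$ is bounded below by a positive constant. So $R_{i_li_{l+1}}d_{i_l}(x_{i_l})\ge\eta_{l+1}$ for some $\eta_{l+1}>0$, which gives (15) for $l+1$.

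Cell $i_q$ has no outflow. By (15) and (b), $x_{i_q}$ comes within any prescribed distance of $B_{i_q}$ after a bounded delay. On a sufficiently long interval, there is consequently a set of times of positive measure at which

$$\alpha_{i_{q-1}}d_{i_{q-1}}(x_{i_{q-1}})>0,\qquad \hat d_{i_q}(x)>s_{i_q}(x_{i_q})>s_{i_q}(x'_{i_q}).$$

For $q\ge2$, take late times at which $\bar\alpha_{i_{q-1}}\ge c_{i_{q-1}}/P_{i_{q-1}}$. For $q=1$, use (13) and the fact that $x_{i_0}>0$. The last inequality holds because $i_q\in A'$ and $s_{i_q}$ is strictly decreasing near $B_{i_q}$.

At these times $\kappa_{i_q}(x\vee x')<\kappa_{i_q}(x)$, while $\kappa_j(x\vee x')\le\kappa_j(x)$ for every $j$. This contradicts (14). Hence $A$ or $A'$ is empty. ∎

## 5 Conclusions

Monotonicity and conservation of mass are enough to give a stationary ergodic network with bounded storage and finite-range Lipschitz flows a continuum limit from prepared states. In irreducible networks, they also give a fundamental diagram from arbitrary states, and the continuum limit is the scalar LWR equation.

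Three questions remain open here.

- We have not determined when $K$ is the whole interval $[0,\bar B]$, and we have given no lower bound on the size of $K$ or of $\Phi$. The corresponding set in [12] is likewise only known to be closed in general.
- Theorem 2 concerns general monotone networks. It does not decide whether preparation can be dropped for irreducible networks or for independent disorder.
- Distributed ramps of intensity comparable to $\varepsilon$ are allowed in (11), but not in Theorem 1. They should add a source term to (12).

## Appendix A: Technical results

### A.1 Proof of Lemma 3

Write $W=(D,Q)$, and let $\nabla_p$ be the space-time gradient. Note that $W(0,\sigma)=W(\sigma,B)=0$ for every $\sigma\in\mathcal I$.

*Step 1: doubling of variables.* We show that

$$\partial_tD(\nu,\nu')+\operatorname{div}Q(\nu,\nu')\le0\quad\text{in }\mathcal D'((0,\infty)\times\mathbb R^n).\tag{16}$$

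By a partition of unity it suffices to work near one spatial point $y_0$. Suppose first that $y_0\notin\overline{O^+}$. Since $\partial O^-$ is Lipschitz, there are a ball $V$ around $y_0$ avoiding $\overline{O^+}$ and a nonempty open cone $\Gamma$ such that $y+w\notin\overline{O^-}$ for all $y\in V\setminus O^-$ and all sufficiently small nonzero $w\in\Gamma$, uniformly in $y$.

Let $\eta$ be a smooth probability density with compact support in $(0,1)\times(\Gamma\setminus\{0\})$, and put $\eta_\delta=\delta^{-n-1}\eta(\cdot/\delta)$. For $0\le\varphi\in C_c^\infty((0,\infty)\times V)$, set $Z(p,q)=\varphi(p)\eta_\delta(q-p)$.

For fixed $q$, inequality (6) for $\nu$ with $\sigma=\nu'_q$ gives

$$\int W(\nu_p,\nu_q')\cdot\nabla_pZ\,dp\ge0 .$$

For almost every $p=(t,y)$ and small $\delta$, we also have

$$\int W(\nu_p,\nu_q')\cdot\nabla_qZ\,dq\ge0 .$$

If $y\notin O^-$, this is (7) for $\nu'$ with $\sigma=\nu_p$, since the support in $q$ avoids $\overline{O^-}$. If $y\in O^-$, then $\nu_p=0$ and the integrand vanishes. Integrating and adding,

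$$\int W(\nu_p,\nu_p^{\prime\,\delta})\cdot\nabla_p\varphi\,dp\ge0,\qquad \nu_p^{\prime\,\delta}=\int\nu_q'\,\eta_\delta(q-p)\,dq .$$

The topology of $\mathcal M$ is generated by countably many test functions. Lebesgue's differentiation theorem therefore gives $\nu_p^{\prime\,\delta}\to\nu_p'$ for almost every $p$. Separate continuity of $W$ and dominated convergence prove (16) near $y_0$.

If instead $y_0\in\overline{O^+}$, then $y_0\notin\overline{O^-}$. Repeat the argument with the two zones exchanged, using $Z=\varphi(q)\eta_\delta(p-q)$ and $W(\sigma,B)=0$.

*Step 2: the initial datum.* Let $\pi\in\Pi$ and $0\le\chi\in C_c^\infty(O)$. Add (6) and (7) with $\sigma=\pi$, using smooth approximations of $\varphi=\chi(y)(1-t/\tau)^+$. This gives

$$\limsup_{\tau\downarrow0}\frac1\tau\int_0^\tau\!\!\int\Delta(\nu_{t,y},\pi)\,\chi\,dy\,dt\le\int\Delta(U_0,\pi)\,\chi\,dy .$$

Since $\Delta$ is bounded, the inequality extends to all nonnegative $\chi\in L^1(O)$. Since $\Pi$ is separable, $U_0$ can be approximated in $L^1$ on bounded sets by maps with finitely many values. The triangle inequality then yields, for every bounded measurable $V\subset O$,

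$$\lim_{\tau\downarrow0}\frac1\tau\int_0^\tau\!\!\int_V\Delta(\nu_{t,y},U_0(y))\,dy\,dt=0.\tag{17}$$

The same holds for $\nu'$ and $U_0'$.

*Step 3: finite speed.* By (16) and $|Q|\le cD$, the integral of $D(\nu_{s,y},\nu'_{s,y})$ over a ball whose radius shrinks at speed $c$ is essentially nonincreasing in $s$. The integrand vanishes almost everywhere outside $O$. Inside $O$,

$$D(\nu,\nu')\le D(\nu,U_0)+D(U_0,U_0')+D(U_0',\nu').$$

Average over $s\in(0,\tau)$, let $\tau\downarrow0$, and use (17). This gives (8). ∎

### A.2 Proof of Theorem 2

*The network.* In this proof $z=(z^1,z^2)$. Split each density into two layers, $a_z=\rho_z\wedge1$ and $b_z=(\rho_z-1)^+\wedge1$. The only nonzero flows go right and up:

$$f_{z,z+e_1}=\min\{b_z,\,3-\rho_{z+e_1}\},$$

$$f_{z,z+e_2}=\beta(z^2)\min\{a_z,1-a_{z+e_2}\}+\beta'(z^2)\min\{b_z,1-b_{z+e_2}\},$$

where $\beta,\beta'\in[0,1]$. These satisfy (A2)–(A4). The constants $0$, $1$ and $2$ are solutions. Our trajectories therefore stay in $[0,2]$, where the horizontal flow equals $b_z$.

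We will choose numbers $\delta_j\in(0,1]$ and even integers $w_j$, with $w_{j+1}$ a multiple of $2w_j$. Let $\zeta$ have Haar distribution on the inverse limit of the groups $\mathbb Z/w_j\mathbb Z$, and put $T_{s,z}\zeta=\zeta+z^2$. This action is ergodic.

Row $z^2$ has a *$\beta$-wall of level $j$* above it if $z^2+\zeta\equiv0\pmod{w_j}$. The $\beta'$-walls of level $j$ coincide with these when $j$ is even, and are shifted by $w_j/2$ when $j$ is odd. Let $\beta(z^2)$ be the infimum of $1$ and of the $\delta_j$ over all $\beta$-walls above that row. Define $\beta'$ likewise.

The *$j$-th approximation* ignores walls of level above $j$ and replaces $\delta_j$ by $0$. It is vertically periodic, and depends only on $w_1,\dots,w_j$ and $\delta_1,\dots,\delta_{j-1}$. Each of its coefficients differs from the true one by at most $\delta_j+2/w_{j+1}$ in expectation.

Fix a smooth probability density $\varphi$ with compact support in $\{0<t<1,\ t/2<y^1<t\}$. Put

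$$I^\varepsilon=\iint\varphi(t,y)\,\mathbb E\rho_{\lfloor y/\varepsilon\rfloor}(t/\varepsilon)\,dt\,dy,$$

and let $I_j^\varepsilon$ be the same quantity for the $j$-th approximation. We claim that

$$\lim_{\varepsilon\to0}I_j^\varepsilon=\begin{cases}1&\text{if }j\text{ is even},\\1/2&\text{if }j\text{ is odd}.\end{cases}\tag{18}$$

*Sorting.* In the $j$-th approximation, the level-$j$ $\beta$-walls divide the rows into strips of width $w_j$. Let $H$ be the union of their upper halves. Define $H'$ in the same way from the $\beta'$-walls.

Start from the constant state $1/2$. The solution is horizontally constant and stays in $[0,1]$, and mass moves only upward within each strip. The partial sums in a strip are monotone, so the solution converges to an equilibrium. Its vertical flows vanish, so it is the packed state $\pi^R=\mathbf 1_H$. Likewise, the solution from $3/2$ converges to $\pi^L=1+\mathbf 1_{H'}$.

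At any fixed time $\tau$, the solution from our two-valued initial state approaches these two horizontally constant solutions as $z^1\to\pm\infty$. Apply the weighted estimate of Lemma 1 from time $\tau$. Let $\varepsilon\to0$, and then $\tau\to\infty$. It follows that, in proving (18), we may start from $\pi^L$ on $z^1<0$ and $\pi^R$ on $z^1\ge0$. Expectation over $\zeta$ amounts to averaging over one vertical period.

*Even $j$.* Here $H'=H$. The rows outside $H$ stay constant in time, and the rows in $H$ keep $a=1$. Indeed, in such a state no flow crosses the boundary of $H$, and all flows outside $H$ vanish.

The average $\bar b_l$ of $b$ over the rows of $H$ in column $l$ solves

$$\frac{d}{dt}\bar b_l=\bar b_{l-1}-\bar b_l,\qquad \bar b_l(0)=\mathbf 1\{l<0\}.$$

Thus $\bar b_l(t)=\Pr(\mathsf N_t>l)$, where $\mathsf N_t$ is Poisson with mean $t$. On $0<y^1<t$, the density tends to $2$ in $H$ and equals $0$ outside $H$. This proves the first case of (18).

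*Odd $j$.* Now $H'$ is the complement of $H$. The rows of $H$ stay at density $1$ and exchange no flow with $H'$. To see this, note that they can neither receive the layer $a$ nor send the layer $b$, and that the two remaining exchanges are blocked by walls.

In $H'$, the initial density is $2$ on the left and $0$ on the right. Let $M_l$ be the mass per row of $H'$ in the columns $l,l+1,\dots$. Since $b_z\le\rho_z/2$,

$$\dot M_l\le\tfrac12(M_{l-1}-M_l),\qquad M_l(0)=2(-l)^+ .$$

Comparison with the linear equation gives $M_l(t)\le2\,\mathbb E(\mathsf N_{t/2}-l)^+$. So the rescaled density in $H'$ tends weakly to zero on $y^1>t/2$. This proves the second case.

*Choice of scales.* Start with $w_1=2$. Once the $j$-th approximation is defined, choose $\varepsilon_j<1/j$ such that $I_j^{\varepsilon_j}$ is within $1/j$ of its limit. By Gronwall's inequality,

$$|I^{\varepsilon_j}-I_j^{\varepsilon_j}|\le Ce^{C/\varepsilon_j}(\delta_j+2/w_{j+1}),$$

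with $C$ independent of all the choices. Choose $\delta_j$ and $w_{j+1}$ so that this is at most $1/j$. Then $I^{\varepsilon_j}$ tends to $1$ along even $j$ and to $1/2$ along odd $j$. ∎
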